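\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\kcal}{\mathcal{K}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\br}[1]{\langle #1\rangle}
\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{prop}[theo]{{\sc Proposition}}
\newtheorem{lem}[theo]{{\sc Lemma}}

\title[Langevin Dynamics at the Merging of Two Cuts]
{Double Scaling Limit of the Matrix Langevin Dynamics
and Its Slow Spectrum at a Generic Merging of Two Cuts}
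\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Langevin dynamics of the Hermitian matrix model in the
Painlev\'e II double scaling window. The potential is a polynomial whose
equilibrium density is the semicircle density times a polynomial with a
single real zero, which is double and lies inside the support. We prove that
the stationary motion of the eigenvalues near this zero has a universal limit.
On a time scale longer by $\log N$, the normalized number of eigenvalues on
one side of the zero converges to an Ornstein--Uhlenbeck process. For every
fixed $j\ge1$, the $j$-th relaxation rate is asymptotic to
$j\sigma(s)/(N^{1/3}\log N)$ times an explicit constant, where $\sigma(s)>0$
is a universal function of the Painlev\'e II parameter.
\end{abstract}

\maketitle

\section{Introduction}

Let $V$ be a real polynomial of even degree $p\ge4$ with positive leading
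coefficient. At temperature $T>0$ it defines the unitary ensemble
\begin{equation}
d\PP(M)=Z_N^{-1}\exp\Big(-\frac NT\Tr V(M)\Big)\,dM
\end{equation}
of Hermitian $N\times N$ matrices. This is the invariant law of the Langevin
equation
\begin{equation}\label{lang}
dM=-T^{-1}V'(M)\,dt+\sqrt{2/N}\,dB,
\end{equation}
where $B$ is the standard Brownian motion for the metric $\Tr M^2$. The
generator $\lcal$ of (\ref{lang}) has discrete spectrum. We denote the
eigenvalues of $-\lcal$, the relaxation rates, by $0=\La_0<\La_1\le\La_2\le\dots$.

Throughout the paper we assume that at $T=1$ the equilibrium measure $\mu$ is
supported on $[-2,2]$ and has the density
\begin{equation}\label{hyp}
\frac{h(x)}{2\pi}\sqrt{4-x^2},\qquad h(x)=(x-c)^2h_0(x),\qquad |c|<2,\qquad
h_0>0\ \text{ on all of }\R .
\end{equation}
Thus two cuts merge at $c$ as $T$ increases through $1$. The positivity of the
polynomial $h_0$ outside $[-2,2]$ excludes secondary wells, which would trap
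eigenvalues. The critical quartics of Bleher and Eynard \cite{BE} are the
case of constant $h_0$. Put
\begin{equation}
\alpha=\tfrac18h_0(c)\sqrt{4-c^2},\qquad \ell=(\alpha N)^{-1/3},\qquad
\tau=N\ell^2=\alpha^{-2/3}N^{1/3}.
\end{equation}
All limits are taken in the double scaling regime
\begin{equation}\label{ds}
N\to\infty,\qquad \frac{N\ell\,(T-1)}{\sqrt{4-c^2}}\to s\in\R .
\end{equation}
If $\la_1<\dots<\la_N$ are the eigenvalues of $M$, then
$X_j(t)=(\la_j(\tau t)-c)/\ell$ solve
\begin{equation}\label{sde}
dX_i=\sqrt2\,dB_i+\Big(\sum_{j\ne i}\frac2{X_i-X_j}-W'(X_i)\Big)dt,\qquad
W(u)=\frac NT\,V(c+\ell u).
\end{equation}

The statics of this transition are well understood. For quartic $V$ it is
of the third order, and the recurrence coefficients are governed by the
Hastings--McLeod solution of Painlev\'e II \cite{BE}, \cite{BI}. We use two
rigorous results on the double scaling limit.

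(S1) \cite{CK} The correlation kernel of the points $X_j$ converges locally
uniformly to the Painlev\'e II kernel $K_s$, which depends only on $s$. It
satisfies
\[
K_s(u,u)=\rho_s(u)+O(u^{-2}),\qquad \rho_s(u)=(4u^2+s)/\pi,\qquad u\to\pm\infty .
\]
Indeed, $2\pi iK_s(u,u)$ is the Wronskian of the vector
$\hat\Psi\,(e^{-i\omega},e^{i\omega})^t$, where $\omega=\frac43u^3+su$,
$\det\hat\Psi=1$, and $\hat\Psi=I+O(1/u)$ in sectors around the real axis.

(S2) \cite{CKV} The recurrence coefficients of the orthonormal polynomials
for the weight $e^{-NV/T}$ satisfy $a_j=1+O(\ell)$ and $b_j=O(\ell)$ for
$|j-N|\le2N^{1/3}$.

We address the dynamical counterparts of the two problems of \cite{BE}:
\begin{enumerate}
\item Does the motion of the eigenvalues near $c$ have a universal double
scaling limit?
\item What is the exact singularity of the relaxation rates at the
transition?
\end{enumerate}
Under (\ref{hyp}) and (\ref{ds}) the answers are as follows.

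{\it Time scale $N^{1/3}$. Universal dynamics.} The stationary solution of
(\ref{sde}), with particles labelled from the origin, converges to a process
whose law depends only on $s$ (Theorem \ref{th1}). Let $J_L$ be the net number
of its particles which cross the origin from right to left during $[0,L]$.
Then the limit
\begin{equation}\label{sigma}
\sigma(s)=\lim_{L\to\infty}\frac{\E J_L^2}{2L}\quad\text{exists, and}\quad
0<\sigma(s)\le\Big(\int_\R\frac{du}{K_s(u,u)}\Big)^{-1}.
\end{equation}
We call $\sigma(s)$ the {\it conductance} of the critical point.

{\it Time scale $N^{1/3}\log N$. The slow mode.} Let $n=\#\{j:\la_j<c\}$ and
let $\xi$ be $n$ centered and normalized to unit variance. On the longer scale
$\xi$ converges to an Ornstein--Uhlenbeck process, and there is no other
slow variable. For every fixed $j$, the $j$-th eigenfunction of $\lcal$ tends to
the $j$-th Hermite polynomial of $\xi$, and
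\begin{equation}\label{main}
\boxed{\ \lim_{N\to\infty}N^{1/3}\log N\;\La_j=6\pi^2\alpha^{2/3}\,\sigma(s)\,j\ }
\end{equation}
(Theorem \ref{th2}). In particular, this gives the asymptotics of the optimal
constant in the Poincar\'e inequality for the critical matrix model.

{\it Earlier work and methods.} For uniformly convex $V$, $\La_1$ is bounded
below uniformly in $N$, see \cite{CL}. At $N=\infty$, convergence to equilibrium
fails in a deep double well \cite{BS}, and it holds for the even quartic up to and
including the critical coupling \cite{DGM}. For infinite Dyson dynamics and their
universality in the classical regimes see \cite{Ts}, \cite{KO}.

Near $c$ the Hamiltonian is not convex. We replace convexity by a weighted $L^1$
inequality of Kato--Kruzhkov type, proved in the Appendix. It rests on the
monotonicity of Dyson dynamics, which is also used in \cite{Ts}, \cite{BDLL}.
Section 2 uses resolvent comparison as in \cite{BD} and an eigenvalue count of
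Landau--Widom type \cite{LW}. Section 3 adapts the loop equation method for local
laws, cf.\ \cite{BMP}. Section 4 uses coupling by change of measure \cite{ATW},
with a control acting on the unstable modes only, as in \cite{HMS}. Section 6 is a
homogenization argument in the spirit of \cite{KV}, phrased as convergence of
Dirichlet forms \cite{KS}.

{\it Notation.} We write $x=c+\ell u$, $\br u=1+|u|$, and
$\phi[x,y]=\frac{\phi(x)-\phi(y)}{x-y}$. A configuration $X$ is identified with
its counting measure. The semigroup of (\ref{sde}) is $P_t$, and its Dirichlet
form is $\ecal(g)=\E|\nabla_Xg|^2$. Smooth functions with compact support in
$\{X_1<\dots<X_N\}$ are dense in the form domain, because matrices with a
multiple eigenvalue have codimension three. We fix a smooth cutoff $\zeta$ with
$1_{[-1,1]}\le\zeta\le1_{[-2,2]}$. Constants, including those implied by
$\lesssim$, do not depend on $N$, and $N$ is large compared with all other parameters.

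\section{Number of Eigenvalues to the Left of the Critical Point}

Let $e_j$ be the orthonormal polynomials multiplied by $e^{-NV/2T}$, and let $\Pi$
be the projection in $L^2(\R)$ onto the span of $e_0,\dots,e_{N-1}$. The variance
of $\sum\phi(\la_j)$ equals $\frac12\iint|\phi[x,y]|^2k(x,y)\,dx\,dy$, where
\[
k(x,y)=a_N^2\big(e_N(x)e_{N-1}(y)-e_{N-1}(x)e_N(y)\big)^2 .
\]
The commutator of $\Pi$ with $(x-z)^{-1}$ has rank at most $2$ and norm at most
$2/|\Im z|$. Computing its Hilbert--Schmidt norm, we get
\begin{equation}\label{hs}
\iint\frac{k(x,y)\,dx\,dy}{|x-z|^2|y-z|^2}\le\frac8{(\Im z)^2}.
\end{equation}

The variance of the number of points in an interval is the integral of
$k/(x-y)^2$ over $x$ inside and $y$ outside. By (\ref{hs}), each dyadic range of
$|x-y|$ contributes $O(1)$, and so do all the distances exceeding the length of the
interval, taken together. Distances below $b$ contribute at most the mean number of points
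within $b$ of the endpoints. With $b=\ell\br u^{-2}$ and (S1) we obtain, locally
uniformly in $u$,
\begin{equation}\label{height}
\limsup_{N\to\infty}\E\Big(\int_0^udX-\int_0^u\rho_s\Big)^2\lesssim\log(2+|u|).
\end{equation}

The variable $n$ is distributed as a sum of independent Bernoulli variables, whose
parameters $\beta_j$ are the eigenvalues of $1_{x<c}\Pi1_{x<c}$ \cite{HKPV}. Put
\[
v=\operatorname{Var}n,\quad\xi=\frac{n-\E n}{\sqrt v},\quad q_k=\PP(n=k),\quad
\kcal_A=\{k\in\Z:|k-\E n|\le A\log N\}.
\]

\begin{lem}\label{stat}
{\rm(a)} $v\sim(\log N)/(6\pi^2)$.

{\rm(b)} If $(k-\E n)/\sqrt v\to y\in\R$, then
$\sqrt{2\pi v}\,q_k\to e^{-y^2/2}$, and the law of $X$ given $n=k$ converges to
the determinantal process with kernel $K_s$.

{\rm(c)} $q_{k\pm1}\le C_Aq_k$ for $k\in\kcal_A$. For fixed $B\ge1$,
$q_{k\pm1}\le e^{-B/(4\sqrt v)}q_k$ if $\pm(k-\E n)\ge B\sqrt v$.

{\rm(d)} $\E[X(I);n=k]\le(q_{k-1}+q_k+q_{k+1})\,\E X(I)$ for every interval $I$.
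\end{lem}

{\it Proof.} (a) Let $c=2\cos\vartheta$, $0<\vartheta<\pi$, and
$\Phi=e_N-e^{i\vartheta}e_{N-1}$. Fix $w$ with $\Im w>0$, and let
\begin{equation}\label{range}
z=c+tw,\qquad\ell\log^2N\le t\le1/\log N .
\end{equation}
Write $z=\varrho+\varrho^{-1}$ with $|\varrho|<1$. Then
$\varrho=e^{-i\vartheta}+O(t)$ and $1-|\varrho|^2\sim\Im z/\sin\vartheta$. The vectors
\[
f_-=\sum_{0\le j\le N^{1/3}}\varrho^je_{N-1-j}\in\operatorname{Ran}\Pi,\qquad
f_+=\sum_{0\le j\le N^{1/3}}\varrho^je_{N+j}\in\ker\Pi
\]
have $\|f_\pm\|^2\sim\sin\vartheta/\Im z$. By (S2),
$(x-z)f_-=e_N-\varrho^{-1}e_{N-1}$ and $(x-z)f_+=e_{N-1}-\varrho^{-1}e_N$, up to
errors of norm $O(\ell t^{-1/2})$. Hence, in $L^2$ and uniformly in $t$,
\begin{equation}\label{weyl}
\frac\Phi{x-z}=f_-+o(t^{-1/2}),\qquad
\frac{\bar\Phi}{x-z}=-e^{-i\vartheta}f_++o(t^{-1/2}).
\end{equation}
The norms and the scalar product of these vectors are Poisson integrals of
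$|\Phi|^2$ and $\Phi^2$. Therefore, as functions of $(x-c)/t$,
$|\Phi|^2\to\pi^{-1}\sin\vartheta$ and $\Phi^2\to0$ weakly. Since
$k=a_N^2\big(\Im\Phi(x)\bar\Phi(y)\big)^2/\sin^2\vartheta$, we get
$k\to1/(2\pi^2)$ in the same sense. So the pairs $x<c<y$ with $t<y-x<2t$ contribute
$(\log2)/(2\pi^2)+o(1)$ to $v$. The scales outside (\ref{range}) contribute
$O(\log\log N)$, by (\ref{hs}), (S1) and $\iint k=2a_N^2$.

(b) Let $g$ be continuous with compact support. Then
$\E[e^{i\omega n}\prod(1+g(X_j))]=\det(A_1+A_2)$ on $\operatorname{Ran}\Pi$, where
$A_1$ and $A_2$ are the compressions of $e^{i\omega1_{u<0}}$ and
$ge^{i\omega1_{u<0}}$. The trace norm of $A_2$ is bounded, by (S1). The inequality
$|\det A|^2\le\exp\Tr(A^*A-1)$ bounds the determinant by
$Ce^{-(1-\cos\omega)v}$. If $\omega=O(v^{-1/2})$, then $A_1\to1$ in norm, so the
determinant equals $\E e^{i\omega n}\,(\E\prod(1+g(X_j))+o(1))$. Now use the central
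limit theorem for $n$, Fourier inversion and dominated convergence.

(c) We first show that for each $A$ there is $\de>0$ such that each of the intervals
$[\de,\frac14]$ and $[\frac34,1-\de]$ contains at least $3A\log N$ of the $\beta_j$.
Put
\[
U_tf=\Big(\frac\pi{t\sin\vartheta}\Big)^{1/2}\Phi(x)\,f\Big(\frac{x-c}t\Big).
\]
By the convergence of Poisson integrals, $\|U_tf\|\to\|f\|$ for piecewise continuous
$f=O(\br y^{-1})$. Let $H$ be the Hardy projection onto the closed span of the functions
$(y-w)^{-1}$, $\Im w>0$. By (\ref{weyl}) and its complex conjugate,
$\Pi U_tf-U_tHf\to0$ for the dense set of rational $f\in L^2$ with simple poles.

The compression of $H$ to $L^2(-\infty,0)$ is the Mellin multiplier
$m(\omega)=(1+e^{-2\pi\omega})^{-1}$. The functions
\[
f_\omega=b^{-1/2}|y|^{-1/2+i\omega}1_{(-e^b,-1)},\qquad\omega\in2\pi\Z/b,
\]
are orthonormal. They are its approximate eigenvectors, with error $o(1)$ as $b\to\infty$.
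Keep those with $m(\omega)\in[2\de,\frac18]$, fix $b$ large, and let $t$ run over a geometric
progression with ratio $e^b$ in (\ref{range}). This gives
$\gtrsim\log(1/\de)\log N$ vectors $U_tf_\omega$. Their Gram matrix is block diagonal and
tends to the identity. Each of them has at least half of its squared norm in the spectral
subspace of $1_{x<c}\Pi1_{x<c}$ for $[\de,\frac14]$. Bessel's inequality gives the claim for
this interval, and the other one is treated in the same way.

Tilting the law of $n$ by $e^{bn}$ replaces $\beta_j$ by
$\beta_je^b/(1-\beta_j+\beta_je^b)$. A Bernoulli sum is unimodal, with mode within $1$ of its
mean \cite{Da}. By the claim, a large fixed $|b|$ moves the mode beyond either end of
$\kcal_A$. This gives the first inequality. The tilt $b=\pm B/(4\sqrt v)$ moves the mean by
at most $B\sqrt v/2$, which gives the second.

(d) We may assume that $I$ lies on one side of the origin, say the left. Given the Bernoulli
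variables, the points on the left form a projection process onto the selected eigenfunctions
\cite{HKPV}. The probability that the $j$-th eigenfunction is selected and $n=k$ is at most
$\beta_j(q_{k-1}+q_k)$. Sum over $j$. \qed

\section{Loop Equations for States of Bounded Energy}

A {\it state of energy at most $A$} is a probability measure $Q=g^2\PP$ with $g$ smooth and
$\ecal(g)\le A$. Such a state may live on an event of very small $\PP$-probability. We show
that it is nevertheless close to equilibrium down to the scale $\ell$.

Since $h(\pm2)\ne0$, the one-cut solution continues analytically to $T$ near $1$ as a signed
measure $\mu_T$ of mass one on an interval $[x_-,x_+]$, see \cite{BE}, \cite{CK}. Let $\hat\mu$
be the empirical measure of the $\la_j$, and put
\[
S(z)=V'(z)-2T\int\frac{d\hat\mu(x)}{z-x},\qquad
S_T(z)=V'(z)-2T\int\frac{d\mu_T(x)}{z-x}=h_T(z)r_T(z).
\]
Here $h_T$ is a polynomial and $r_T^2=(z-x_-)(z-x_+)$. The identity in the Appendix of \cite{BE} reads
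$\partial_TS_T=-2/r_T$. Let $\nu_T$ be $N\mu_T$ written in the variable $u$. It follows that the
density of $\nu_T$ is $O(\br u^2)$, equals $\rho_s+o(\br u^2)$ for $u=o(1/\ell)$, and converges
locally to $\rho_s$ with all derivatives. Put
\[
D(w)=\int\frac{d(X-\nu_T)(u)}{w-u}=\frac{N\ell}{2T}(S_T-S)(c+\ell w).
\]

{\it Choice of an angle.} Every real polynomial
\begin{equation}\label{quartic}
-64\alpha^2w^4+aw+b,\qquad\max(|a|,|b|)=1,
\end{equation}
has a simple zero in the upper half-plane. Indeed, its zeros satisfy $\sum w_j=\sum w_j^2=0$,
so they are neither all real nor a doubled conjugate pair. By compactness we can fix a small
$\theta>0$ such that there is always a simple zero with $\Im w>2\theta\br w$. We also require
that $|\Im z|>8\theta|z-c|$ at all zeros of $h_0$.

\begin{prop}\label{apriori}
Let $A\ge1$ and $\de>0$. For every state $Q$ of energy at most $A$ there is an event $G$ with
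$Q(G)\ge1-\de$ such that
\[
\E_Q\big[|D(w)|;G\big]\le\frac{C(A,\de)}{|w|(1+\ell|w|)}
\qquad\text{for }\ \Im w\ge\theta|w|,\ |w|\ge\theta .
\]
\end{prop}

{\it Proof.} Define
\[
\ncal(z)=T\Big(\int\frac{d\hat\mu}{z-x}\Big)^2-\int\frac{V'(x)\,d\hat\mu}{z-x}.
\]
The same expression vanishes for $\mu_T$. Hence $S^2-S_T^2-4T\ncal$ is a real polynomial of
degree at most $p-3$.

{\it Integration by parts.} If $F=\sum\phi(\la_j)$ and $\psi=\phi'$, then
\begin{equation}\label{gen}
N^{-1}\lcal F=\iint\psi[x,y]\,d\hat\mu\,d\hat\mu-T^{-1}\int V'\psi\,d\hat\mu,
\end{equation}
and $\E[f\lcal F]=-N^{-1}\E\sum\psi(\la_j)\partial_jf$, where $\partial_j=\partial/\partial\la_j$.
Also, $N^{-1}\E|\nabla_\la g|^2\lesssim A\ell$. Taking $\psi=x^{p-1}$ and $f=g^2$, first for $g$ of
compact support, we find
\begin{equation}\label{mom}
\E_Q\int x^{2p-2}d\hat\mu\lesssim1 .
\end{equation}
Next take $\psi=\Im(z-x)^{-1}$, for which (\ref{gen}) equals $\Im\ncal/T$. Let
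$f=g^2\chi\tanh(\Im\ncal/b)$, with $b>0$ and a Lipschitz cutoff $0\le\chi\le1$. This gives
\begin{align}\label{ibp}
\E_Q\,\chi|\Im\ncal|\lesssim b&+\frac1N\Big(A\ell\,\E_Q\,\chi\!\int\psi^2d\hat\mu\Big)^{1/2}
+\frac1{N^2}\E_Q\sum_j|\psi(\la_j)|\Big(|\partial_j\chi|+\frac\chi b|\partial_j\Im\ncal|\Big),\\
N\partial_j\ncal&=-\frac{S(z)}{(z-\la_j)^2}+\partial_xV'[z,x]\Big|_{x=\la_j}.\nonumber
\end{align}

{\it The global scale.} Take $\chi=1$ and $b=1/N$. For every fixed $t_0>0$ we get
\begin{equation}\label{macro}
\E_Q|\Im\ncal(z)|\lesssim1/N\qquad\text{if }\ \Im z\ge\tfrac\theta2|z-c|,\ \ |z-c|\ge t_0,
\end{equation}
since there $|\psi|\lesssim1$ and $N|\partial_j\ncal|\lesssim\br{\la_j}^{p-1}$. By (\ref{mom}), every
limit law of $\hat\mu$ is thus carried by probability measures $\nu$ for which $\ncal\equiv0$, with $T=1$.

We claim that any such $\nu$ equals $\mu$. Its function $S^2$ is a real polynomial. So $\nu$ has a H\"older
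continuous density with compact support, and $\Re S=0$ on this support. Let
$H(x)=(\mu-\nu)(-\infty,x]$. Then
\[
\Re(S-S_1)(x)=2\,{\rm p.v.}\!\int\frac{H(x)-H(y)}{(x-y)^2}\,dy .
\]
Suppose that $\max H>0$, and let $x$ be the largest maximizer. The right side is positive. But
$x\in\operatorname{supp}\nu$ and $x>-2$, so that $\Re S(x)=0\le\Re S_1(x)$ by (\ref{hyp}). Hence $H\le0$,
and similarly $H\ge0$. Therefore $\hat\mu\to\mu$ in $Q$-probability, uniformly in $Q$.

{\it Small scales.} Put $z_t=c+it$, and
\[
B_t=\big\{\Im z>\tfrac\theta2|z-c|,\ \tfrac\theta4t<|z-c|<4t\big\},\qquad
m_t=t^{-3}\!\int_{B_t}|\Im\ncal|\,d^2z,\qquad M_t=t^{-2}\!\!\sup_{|z-z_t|\le t/2}\!\!|S|.
\]
We have the exact identities
\[
2T\!\int\!\frac{d\hat\mu}{|x-z_t|^2}=\frac{\Im(S-V')(z_t)}t,\qquad
4Tt^2\!\!\int\!\frac{d\hat\mu}{|x-z_t|^4}=\frac{\Im(S-V')(z_t)}t-\Re(S-V')'(z_t).
\]
The terms with $V$ in the second one add up to $O(t^2)$. So if $t\le1$ and $M_t\le2C_*$, the two
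integrals are $O(1)$ and $O(1/t)$. Then $S'''=O(1/t)$ on the convex hull of $B_t$, and Taylor's formula gives
\begin{equation}\label{taylor}
|S|\lesssim t^2\quad\text{on }B_t.
\end{equation}
Use (\ref{ibp}) for $z\in B_t$, with $\chi=\zeta(M_t/C_*)$ and $b=t/N$. Here
\[
|\psi|\lesssim\frac t{|x-z_t|^2},\qquad N|\partial_j\chi|\lesssim\frac1{t^2|\la_j-z_t|^2},\qquad
|\Im\partial_xV'[z,x]|\lesssim t\br x^{p-4}.
\]
On the support of $\chi$ we thus have $\int\psi^2d\hat\mu\lesssim t$, $\sum|\psi\,\partial_j\chi|\lesssim t^{-2}$,
and $\sum|\psi\,\partial_j\Im\ncal|\lesssim t^2\int\br x^pd\hat\mu$. Consequently
\begin{equation}\label{micro}
\E_Q[m_t;M_t\le C_*]\lesssim\sqrt A/N,\qquad\ell\le t\le1 .
\end{equation}

{\it Stability.} Let $\eta=R\ell$, and let $t,t'$ range over $\eta,2\eta,4\eta,\dots$. Fix small
$t_0,\ep>0$ and a small weak neighborhood $\mathcal U$ of $\mu$, and let $R$ be large. Suppose that
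$t\le t_0$ and
\begin{equation}\label{noise}
\hat\mu\in\mathcal U,\qquad m_{t'}\le\ep\eta^2t'\quad\text{for all }t'\ge t .
\end{equation}
We claim that then $M_t,M_{t/2}\le C_*$, with $C_*$ independent of $R$.

Interior estimates for the harmonic function $\Im\ncal$ bound $|\ncal'|$ by $Cm_{t'}$ well inside
$B_{t'}$. Integrating from $z_t$, we obtain a real polynomial $P$ of degree at most $p-3$ such that
\begin{equation}\label{stab}
|S^2-S_T^2-P|\lesssim b(|z-c|),\qquad b(r)=\sum_{t\le t'\le4r/\theta}t'm_{t'}\lesssim\ep\eta^2r^2,
\end{equation}
in the region $\Im z\ge\theta|z-c|$, $|z-c|\ge\theta t/2$. The coefficient norm $\|P\|$ is small,
because $\hat\mu\in\mathcal U$.

Draw small fixed circles around the zeros of $h_0$. On them $|S-S_T|\lesssim\|P\|+b(C)$, and
\[
P=2S_T(S-S_T)+(S-S_T)^2+O(b(C)).
\]
The circles enclose $p-4$ zeros of $h_T$. By Hermite's integral formula, the interpolant of $P$ at
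these zeros is $O(\|P\|^2+b(C))$. These data, together with $P(c)$ and $P'(c)$, determine $P$. Hence
\[
\|P\|\lesssim r^3+b(C),\qquad r=\max\big(|P(c)|^{1/4},|P'(c)|^{1/3}\big).
\]
If $r>t$, then $r^{-4}S^2(c+rw)$ differs from a polynomial (\ref{quartic}) by $O(r+\ep+R^{-2})$ for
bounded $w$ with $\Im w\ge\theta\br w$. By Rouch\'e's theorem and compactness, $S^2$ has a simple zero,
which is impossible. Thus $r\le t$, and (\ref{stab}) gives the claim.

{\it End of the proof.} Let $G$ be the event (\ref{noise}) with $t=\eta$. To bound the probability of its
complement, consider the largest $t$ with $m_t>\ep\eta^2t$. The contribution of $t>t_0/2$ is $o(1)$, by
(\ref{macro}). For smaller $t$ and $\hat\mu\in\mathcal U$, the claim applied to $2t$ gives $M_t\le C_*$. By
(\ref{micro}), these $t$ contribute
\[
\lesssim\sum_t\frac{\sqrt A}{N\ep\eta^2t}\lesssim\frac{\sqrt A}{\ep R^3}.
\]
Fix $R$ so that $Q(G)\ge1-\de$. By (\ref{macro}) and (\ref{micro}), $\E_Q[b(r);G]\lesssim r/N$.

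On $G$, for $|z-c|\ge C\eta$ in the cone and outside the circles, we have $|S^2-S_T^2|\le\frac12|S_T|^2$.
By continuity $S$ is the square root close to $S_T$, so
\[
|S-S_T|\lesssim\frac{(\eta^3+b(C))\,|z-c|\br z^{p-4}+b(|z-c|)}{|z-c|^2\br z^{p-3}} .
\]
This gives the required bound there. Inside the circles use the maximum principle. For
$\theta\ell\le|z-c|\le C\eta$, (\ref{stab}) and a bounded number of applications of (\ref{taylor}) give
$|S|+|S_T|\lesssim\ell^2$. \qed

\medskip
{\it A measure of irregularity.} Let $\Omega=\{|\Im w|<2\theta\br{\Re w}\}$, and define the smooth function
\[
\Theta(X)=\int_{\partial\Omega}\sqrt{1+|D(w)|^2}\,\frac{|dw|}{|w|^2}\gtrsim1 .
\]
For $w\in\partial\Omega$ and real $u$ we have $|w-u|\gtrsim|w|+|u|$. Hence
\begin{equation}\label{lip}
|\partial\Theta/\partial X_j|\lesssim\br{X_j}^{-2}.
\end{equation}
Let $\phi=O(\br u^{-4})$ be rational with poles only at $\pm i$, and let $K\ge1$. Cauchy's formula on
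$\partial\Omega$ gives $\int\phi(u/K)\,d(X-\nu_T)=O(K^2\Theta)$. We apply this to $\phi=(1+u^2)^{-2}$. We also
apply it to some $\phi\le1_{\pm(1,2)}$ with $\int\phi u^2du>0$, which exists by the Weierstrass theorem. The result is
\begin{equation}\label{count}
\begin{gathered}
|\nabla\Theta|^2\lesssim\sum\br{X_j}^{-4}\lesssim\Theta,\qquad X[-K,K]\lesssim K^3\Theta,\\
X(\pm(K,2K))\gtrsim K^3\quad\text{for }C\Theta\le K\le\ell^{-1/2}.
\end{gathered}
\end{equation}

Every state of energy at most $A$ satisfies
\begin{equation}\label{tight}
Q(\Theta\le E,\ n\in\kcal_E)\ge1-\de,\qquad E=E(A,\de).
\end{equation}
For $\Theta$ this is immediate from Proposition \ref{apriori}. For $n$, note that up to $O(\br u^{-5})$ the
function $1_{u<0}$ is a multiple of $\int_u^\infty(1+y^2)^{-3}dy$. This integral is a combination of
$\arctan u$ and a bounded rational function with poles at $\pm i$. Moreover,
\[
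\int\arctan u\;d(X-\nu_T)=-\int_1^\infty\Re D(it)\,dt .
\]
So with probability close to one, $n$ is within $C\log N$ of a number independent of $Q$. Taking $Q=\PP$ and using Lemma
\ref{stat}(a), we see that this number is $\E n+O(\log N)$.

Finally, for $Q=\PP$, Proposition \ref{apriori} and the variance bound (\ref{hs}) give, in the same cone,
\begin{equation}\label{eq}
\E|D(w)|^2\lesssim|w|^{-2},\qquad\E\Theta^2\lesssim1 .
\end{equation}

\section{Relaxation at a Fixed Filling Number}

In this section we show that all degrees of freedom other than $n$ relax in bounded rescaled time. For
a measure $\nu$ on the line, put
\begin{equation}\label{Xi}
\Xi_\nu\psi(u)=W'(u)\psi(u)-2\int\psi[u,y]\,\nu(dy).
\end{equation}

\subsection{A Weight Function}

\begin{lem}\label{weight}
There are $c_0>0$ and a smooth function $\psi\asymp\br u^{-2}$, with $|\psi'|\lesssim\psi$, such that for all
configurations $X,Y$ and $\nu=(X+Y)/2$,
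\[
(\Xi_\nu\psi)'\ge c_0\br u^{-3/2}-C\big(\Theta(X)+\Theta(Y)\big)\br u^{-2}.
\]
\end{lem}

{\it Proof.} Let $r(z)=\sqrt{z^2-4}$. With small constants $c_1,c_2>0$, put
\[
\chi=1+c_1\int_\ell^\infty\Big(\frac\ell t\Big)^{1/2}\Re\frac1{r(z_t)(z_t-x)}\,dt,\qquad
\psi=\frac\chi{(1+u^2)h_0(x)}+\frac{c_2}{1+u^2}.
\]
The integral continues to a uniformly bounded analytic function on $\bar\Omega$. So $\psi$ is analytic and
$O(\br w^{-2})$ there, and the stated bounds on $\psi$ and $\psi'$ hold.

Let $\nu_*$ be $N\mu/T$ written in the variable $u$. On $\partial\Omega$ the Stieltjes transforms of $\nu_*$ and
$\nu_T$ differ by $O(N\ell|T-1|)=O(1)$. The formula
\[
\psi[u,y]=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\psi(w)\,dw}{(w-u)(w-y)}
\]
shows that replacing $\nu$ by $\nu_*$ changes $(\Xi_\nu\psi)'$ by $O((\Theta(X)+\Theta(Y))\br u^{-2})$.

Let $\Xi^0f=xf-2\int f[x,y]\,d\mu_{\rm sc}(y)$, where $\mu_{\rm sc}$ is the semicircle law. Since
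$d\mu=h\,d\mu_{\rm sc}$ and $V'=\Xi^0h$, we have
\[
\Xi_{\nu_*}f=\frac{N\ell}T\,\Xi^0(hf),\qquad\Xi^01=x,\qquad\Xi^0\frac1{z-x}=\frac{r(z)}{z-x}-1 .
\]
The first term of $\psi$ is therefore mapped to $(\alpha T)^{-1}\Xi^0\big(\chi-\frac\chi{1+u^2}\big)$. Here
\[
\Xi^0\chi=\ell u-c_1\int_1^\infty\frac{u\,t^{-1/2}dt}{u^2+t^2}+{\rm const},
\]
and its derivative in $u$ is $\ell+c_3\br u^{-3/2}+O(\br u^{-2})$ with $c_3>0$. By Cauchy's formula, the
derivative of $\Xi^0\frac\chi{1+u^2}$ is at most
\[
C\int_{\partial\Omega}\frac{(1+\ell|w|)\,|dw|}{|w|^2|w-u|^2}\lesssim\br u^{-2}+\ell\br u^{-3/2}
\]
in absolute value. Finally, $(1+u^2)^{-1}=-\ell\Im(z_\ell-x)^{-1}$ is mapped to
\[
-\frac{N\ell^2}T\,\Im\Big(\frac{S_1(z_\ell)}{z_\ell-x}-V'[z_\ell,x]\Big).
\]
Its derivative is at least $-C\br u^{-2}-C\ell$. Indeed, $S_1(z_\ell)=O(\ell^2)$, and
$\ell^{-1}\Im\partial_xV'[z_\ell,x]$ is a polynomial of even degree with bounded coefficients and a fixed positive
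leading coefficient. It remains to take $c_2$ small. \qed

\subsection{A Lower Bound for Transition Probabilities}

Call a state {\it $(A,k)$-regular} if its energy is at most $A$ and it is supported in
$\{\Theta\le A,\ |n-k|\le A\}$.

\begin{prop}\label{harnack}
For all $A\ge1$ and $\de>0$ there is $p_0>0$ with the following property. If $Q$ and $Q'$ are
$(A,k)$-regular for the same $k$, then for all $y$ in a set of $Q'$-measure at least $1-\de$,
\[
P_2(y,\mathcal B)\ge p_0\quad\text{for every event $\mathcal B$ with }Q(\mathcal B)\ge\tfrac12 .
\]
\end{prop}

{\it Proof.} Let $Q=g^2\PP$, and add to (\ref{sde}) the drift $b=\nabla\log g^2$. Because $g$ has finite energy, the
resulting diffusion started from $Q$ does not explode or reach $\{g=0\}$, and it is stationary \cite{MZ}. Call it $X$. We have
$\E|b|^2\le4A$. Define $Y$ and $b'$ in the same way from $Q'$. Take $X(0)$ and $Y(0)$ independent, and use the
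same Brownian motions. Let $\phi'=\psi$ be the weight of Lemma \ref{weight}, and put
\[
\kappa(u)=\#\{i:u\text{ lies between }X_i\text{ and }Y_i\},\qquad
\mathsf d=\int\psi\kappa=\sum_i|\phi(X_i)-\phi(Y_i)|.
\]

{\it From time $0$ to time $1$.} Constants here depend on $A$. By Proposition \ref{kato}, Lemma \ref{weight} and
(\ref{count}), the drift of $\mathsf d$ is at most
\[
-c_0\int\br u^{-3/2}\kappa+C(\mathsf d+|b|+|b'|).
\]
Regularity and (\ref{count}) give $\kappa\lesssim\br u^3$. Hence
$\mathsf d\lesssim K^2+K^{-1/2}\int\br u^{-3/2}\kappa$ for every $K\ge1$, and so
$\int\br u^{-3/2}\kappa\gtrsim\mathsf d^{5/4}$ when $\mathsf d$ is large. Therefore
\[
(\E\mathsf d)'\le-C^{-1}(\E\mathsf d)^{5/4}+C,
\]
and $\E\mathsf d(1)\le C$, whatever the initial value is.

Now condition on $Y(0)=y$. For $y$ in a set of $Q'$-measure at least $1-\de$, the conditional mean of
$\mathsf d(1)+\int_0^1|b'|^2$ is at most $C/\de$. Fix such a $y$. The process $X$ is still stationary.

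{\it From time $1$ to time $2$.} Choose $D_0$ so that $\mathsf d(1)\le D_0$ and $\int_1^2|b|\le D_0$ with probability
at least $0.9$. We shall choose $D_1\gg D_0$ and then $K_0\gg D_1$. Put $K=K_0(1+\mathsf d^{-1/4})$, and replace the
extra drift $b_i'$ of $Y_i$ by $b_i(X)+f_i$, where
\[
f_i=K\,\zeta\Big(\frac{Y_i}{4K}\Big)\frac{\phi(X_i)-\phi(Y_i)}{\psi(Y_i)} .
\]
As soon as $\mathsf d\ge D_1$, switch the extra drift off. If $\mathsf d$ reaches $0$ first, continue with $Y=X$. The
control is bounded, since $|f|\lesssim K^3\mathsf d\lesssim K_0^3(\mathsf d+\mathsf d^{1/4})$.

While $0<\mathsf d<D_1$, (\ref{lip}) gives $\Theta(Y)\le A+CD_1$. During this time every interval between $X_i$ and
$Y_i$ which meets $[-K,K]$ lies in $[-4K,4K]$. Indeed, otherwise such an interval covers, say, $[K,4K]$. If
$K\le\ell^{-1/2}$, the ordering and (\ref{count}) force $\kappa\gtrsim K^3$ on $(2K,4K)$. Then
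$\mathsf d\gtrsim K_0^2$, contrary to $\mathsf d<D_1$. If $K>\ell^{-1/2}$, then $\mathsf d\gtrsim1/K$, contrary to
$\mathsf d\le(2K_0/K)^4$.

So the control contributes at most $-K\int_{-K}^K\psi\kappa$ to the drift of $\mathsf d$. For large $K_0$, Lemma
\ref{weight} gives $(\Xi_\nu\psi)'\ge-K\psi/2$ everywhere, and $(\Xi_\nu\psi)'\gtrsim K^{1/2}\psi$ for $|u|>K$. The
drift $b$, now common to $X$ and $Y$, contributes at most $|b|\int|\psi'|\kappa$. The total drift of $\mathsf d$ is thus at most
\[
C|b|\,\mathsf d-C^{-1}K_0^{1/2}\mathsf d^{7/8},
\]
with $C$ independent of $D_1$ and $K_0$.

Consequently $\tilde{\mathsf d}=\mathsf d\exp(-C\int_1^t|b|)$ is a nonnegative supermartingale up to the stopping time.
For large $D_1$, the maximal inequality shows that $\mathsf d$ reaches $D_1$, on our event of probability $0.9$, with
probability at most $0.05$. By concavity, the drift of $\tilde{\mathsf d}^{1/8}$ is at most
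$-(8C)^{-1}K_0^{1/2}e^{-CD_0}$ as long as $\int_1^t|b|\le D_0$ and $0<\mathsf d<D_1$. For large $K_0$, optional stopping
now shows that $Y(2)=X(2)$ with probability at least $\frac34$.

Since $X(2)$ has the law $Q$, we get $Y(2)\in\mathcal B$ with probability at least $\frac14$. The extra drift of $Y$
is bounded in mean square on $[0,2]$. By Girsanov's theorem, the law of $Y(2)$ has relative entropy at most
$H=H(A,\de)$ with respect to $P_2(y,\cdot)$. The entropy inequality gives $P_2(y,\mathcal B)\ge e^{-4(H+1)}$. \qed

\section{Double Scaling Limit of the Dynamics}

Let now $X$ be the stationary solution of (\ref{sde}), relabelled so that $X_0(0)<0<X_1(0)$. Let $\phi$ be a
{\it smooth step}, equal to $1$ near $-\infty$ and to $0$ near $+\infty$, and put $\hat n=\sum\phi(X_j)$. The
forward--backward martingale decomposition \cite{LZ} and the Burkholder inequality give
\begin{equation}\label{lz}
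\E\sup_{t\le L}|\hat n(t)-\hat n(0)|^{2q}\lesssim L^q\,\E\Big(\sum\phi'(X_j)^2\Big)^q,\qquad q=1,2 .
\end{equation}
For fixed $\phi$ the moments of $\hat n-n$ are bounded, by (S1). Hence
\begin{equation}\label{four}
\E\big(n(L)-n(0)\big)^4\lesssim(1+L)^2 .
\end{equation}

\begin{prop}\label{local}
Let $X$ and $Y$ be stationary solutions for two sequences of ensembles satisfying (\ref{hyp}) and (\ref{ds}) with the
same $s$. Let particles with the same label be driven by the same Brownian motion. If $X_i(0)-Y_i(0)\to0$ in
probability for every $i$, then $\sup_{t\le L}|X_i(t)-Y_i(t)|\to0$ in probability for all $i$ and $L$.
\end{prop}

{\it Proof.} We use two radii $R\ll R'$, where $m=\int_0^{R'}\rho_s$ is an integer. A quantity is called
{\it negligible} if it tends to zero in probability as first $N\to\infty$, then $R'\to\infty$, and then $R\to\infty$. Put
$I=\{-m+1,\dots,m\}$, and
\[
H_X(u)=\#\{i\in I:X_i\le u\}-\int_{-\infty}^u\rho_s1_{[-R',R']}.
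\]
For $|u|\le R'$ we have $|H_X(u)|\le|\int_0^udX-\int_0^u\rho_s|+|n(t)-n(0)|$. Beyond $\pm R'$, $|H_X|$ is at most its
value at $\pm R'$. So by (\ref{height}) and (\ref{four}), for large $N$,
\begin{equation}\label{H}
\E H_X(u)^2\le C_L\log(2+|u|),\qquad u\in\R,\quad t\le L .
\end{equation}

{\it The far field.} Apply (\ref{lz}) to steps located in $\pm[\frac12R',\frac34R']$. The counts change by
$O(\sqrt{R'})$, while $m\asymp R'^3$. So with probability tending to one, no particle with a label outside $I$ enters
$[-R'/2,R'/2]$ before time $L$. In the same way, each fixed particle stays in a large bounded interval with high probability.

The particles with labels in $I$ solve (\ref{sde}) among themselves, with $W'$ replaced by
\[
U'(u)=2\,{\rm p.v.}\!\int_{-R'}^{R'}\frac{\rho_s(y)\,dy}{u-y}
\]
and with an additional force $f_X(X_i)$. Recall that $W'=2\,{\rm p.v.}\int(u-y)^{-1}d\nu_T(y)$ on the support of $\nu_T$.
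On the above event, and for $|u|\le R$, it follows that
\begin{equation}\label{far}
f_X(u)=2\int_{|y|>R'}\frac{d(X-\nu_T)(y)}{u-y}+O\Big(\frac{\sqrt{\log R'}}{R'}\Big)
\end{equation}
in mean square. The error accounts for the difference between the conditions $i\notin I$ and $|X_i|>R'$.

The integral in (\ref{far}) obeys the same bound. To see this, put $\chi_0(y)=(1+y^2/R'^2)^{-2}$ and write
\[
\frac{1_{|y|>R'}}{u-y}=\frac{1-\chi_0(y)/\chi_0(u)}{u-y}+\frac{\chi_0(y)/\chi_0(u)-1_{|y|\le R'}}{u-y}.
\]
The first term is rational in $y$, with poles only at $\pm iR'$. It contributes $O(1/R')$, by (\ref{eq}). The second term is
$O_{R'}(|y|^{-5})$ at infinity, so by (\ref{count}) and (\ref{eq}) its tail is small uniformly in $N$. We may then integrate by parts
and use (\ref{height}), which gives $O(\sqrt{\log R'}/R')$. These bounds hold for complex $|u|\le2R$, and hence also for the supremum
over $[-R,R]$. Thus $\int_0^L\sum_{|X_i|\le R}|f_X(X_i)|\,dt$ is negligible. The same holds for $Y$.

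{\it A logarithmic cutoff.} Let $\Upsilon$ be smooth and even, constant near $0$, equal to $\log|u|$ for $|u|\ge1$, and such that
$u\Upsilon'(u)$ is nondecreasing for $u>0$. Put
\[
\chi(u)=1-\frac2{\log R}\Big(\Upsilon\Big(\frac u{\sqrt R}\Big)-\Upsilon\Big(\frac uR\Big)\Big),\qquad\psi=\frac\chi{1+u^2}.
\]
Then $0\le\chi\le1$, $\chi=1$ for $|u|\le\sqrt R/C$, and $\chi=0$ for $|u|\ge R$. Also
$|\psi^{(j)}|\lesssim\br u^{-2-j}$, which gives $|\partial_u\partial_y\psi[u,y]|\lesssim\br u^{-2}\br y^{-2}$.

Apply Proposition \ref{kato} to the particles with labels in $I$, with this $\psi$ and with $U$ in place of $W$. Now
$\kappa=|H_X-H_Y|$, and
\[
\Xi_\nu\psi(u)=2\,{\rm p.v.}\!\int\frac{\psi\rho_s(y)}{u-y}\,dy+\int\partial_y\psi[u,y]\,(H_X+H_Y)(y)\,dy .
\]
We have $\pi\psi\rho_s=4\chi+(s-4)\psi$, and the Hilbert transforms of $\psi'$ and $\Upsilon'$ are $O(\br u^{-2})$. Therefore
\[
|(\Xi_\nu\psi)'|\lesssim\frac a{\br u^2}+\frac1{\log R}\sum_{r\in\{\sqrt R,\,R\}}\frac r{r^2+u^2},\qquad
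a=1+\int\frac{|H_X|+|H_Y|}{\br y^2}\,dy .
\]
By (\ref{H}), $\E a^2\le C_L$, and the last sum, with its prefactor, contributes $O((\log R)^{-1/2})$ in mean to $\int\kappa|(\Xi_\nu\psi)'|$. The
mean of $a\int_{|u|>\sqrt R/C}\kappa\br u^{-2}$ also tends to zero. So the drift of $\mathsf d=\int\psi\kappa$ is at most
$Ca\mathsf d+\ep_t$, where $\ep_t\ge0$, and both $\int_0^L\ep_t\,dt$ and $\mathsf d(0)$ are negligible. The process
$\mathsf d\,e^{-C\int a}-\int\ep$ is a local supermartingale. Stopping it when $\int\ep$ reaches a small level, we find that
$\sup_{t\le L}\mathsf d$ is negligible. Since $\psi=(1+u^2)^{-1}$ on any fixed interval for large $R$, the proposition follows. \qed

\medskip
By (S1), the initial data for any two sequences of ensembles with the same $s$ can be coupled as Proposition \ref{local}
requires. So the laws of the processes form a Cauchy sequence in the Prokhorov metric, and the limit is the same for all
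sequences. We have proved the following.

\begin{theo}\label{th1}
Assume (\ref{hyp}) and (\ref{ds}). The stationary solution of (\ref{sde}), labelled so that $X_0(0)<0<X_1(0)$, converges in
law in $C[0,\infty)^\Z$. The law of the limit depends only on $s$. At each time its points form the determinantal process with
kernel $K_s$.
\end{theo}

{\it The conductance.} It follows that $n(L)-n(0)\to J_L$ in law. By (\ref{four}), the second moments converge too. By the
spectral theorem, $\E(\hat n(L)-\hat n(0))^2/2L$ is nonincreasing in $L$ and is at most $\ecal(\hat n)$. Since $\hat n-n$ is
bounded in $L^2$, the numbers $\sigma_L=\E J_L^2/2L$ have a limit $\sigma=\sigma(s)$, and
$\sigma\le\int\phi'^2K_s(u,u)\,du$. Minimizing over $\phi$ gives the upper bound in (\ref{sigma}).

{\it Independence of the current and the filling number.} Let $Y$ come from the same ensemble as $X$. By Lemma
\ref{stat}(b), the coupling in Proposition \ref{local} can be chosen so that $Y(0)$ is independent of $n(X(0))$. Then the whole
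process $Y$ is independent of $n(X(0))$, and the two currents agree with probability tending to one. Hence, in total variation,
\begin{equation}\label{indep}
{\rm Law}\big(n(0),\,n(L)-n(0)\big)-{\rm Law}(n)\otimes{\rm Law}(J_L)\to0 .
\end{equation}

\section{The Slow Mode}

\subsection{Reduction to One Variable}

Let $k\in\kcal_A$, where $A\ge1$ is the smallest such integer. By Lemma \ref{stat}(c),(d), we can choose $b=b(A)>0$ so that
$\E[X[-2b,2b];n=k]\le q_k/2$. The smooth function
\[
1_{n=k}\prod_j\big(1-\zeta(X_j/b)\big)
\]
has squared norm at least $q_k/2$ and energy at most $C_Aq_k$. Multiply it by $\zeta(\Theta/E)$. By (\ref{tight}), we can choose
$E=E(A)$ so that at least half of the squared norm remains. Let $Q_k$ be the state obtained by normalizing this function. By
(\ref{count}) it is $(C_A,k)$-regular, and $Q_k\le4\PP(\,\cdot\,|n=k)$.

For a smooth function $f$, let $\bar f(k)$ be a median of $f$ under $Q_k$. Then
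\begin{equation}\label{l2}
\sum_{k\in\kcal_A}q_k\bar f(k)^2\le8\,\E f^2 .
\end{equation}

\begin{lem}\label{two}
{\rm(a)} $\sum_{k\in\kcal_A}q_k\big(\bar f(k+1)-\bar f(k)\big)^2\le C_A\ecal(f)$.

{\rm(b)} Let $\de>0$, $\E f^2=1$ and $\ecal(f)\le1$. There are $A=A(\de)$ and an event $G\subset\{n\in\kcal_A\}$ such that
\[
\E[1+f^2;G^c]\le\de,\qquad\E\big[(f-\bar f(n))^2;G\big]\le C_\de\,\ecal(f).
\]
\end{lem}

{\it Proof.} Put $\omega(y)=\int(f(y')-f(y))^2P_2(y,dy')$, so that $\E\omega\le4\ecal(f)$. Suppose that $y$ satisfies the conclusion
of Proposition \ref{harnack} with $Q=Q_k$. Taking $\mathcal B=\{f\le\bar f(k)\}$ or $\{f\ge\bar f(k)\}$, we get
\begin{equation}\label{med}
(f(y)-\bar f(k))^2\le\omega(y)/p_0 .
\end{equation}

(a) Take $Q'=Q_k$, and apply (\ref{med}) for $k$ and for $k+1$. We find that $(\bar f(k+1)-\bar f(k))^2\le4\omega/p_0$ on a set of
$Q_k$-measure at least $\frac12$. Thus $q_k(\bar f(k+1)-\bar f(k))^2\le C_A\E[\omega;n=k]$. Sum over $k$.

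(b) The function $g=\sqrt{(1+f^2)/2}$ defines a state of energy at most $1$. Let $E$ be given by (\ref{tight}). Choose a smooth
$\chi$ with compact support and $\sum_k\chi(\cdot-k)^2=1$, and put
\[
g_k=g\,\zeta(\Theta/E)\,\chi(\hat n-k).
\]
By (\ref{count}), $\sum\ecal(g_k)\le C_E$, and $|n-k|\le C_E$ on the support of $g_k$. Discard all $k\notin\kcal_{E+1}$, and all $k$
with $\ecal(g_k)\ge\de^{-1}C_E\,\E g_k^2$. The remaining $g_k$ have total squared norm at least $1-2\de$, and each defines a
$(C_\de,k)$-regular state $Q'$. So (\ref{med}) holds on a set $G_k\subset\operatorname{supp}g_k$ with $Q'(G_k)\ge1-\de$.

The union $G$ of these sets has $\E[g^2;G]\ge1-3\de$. On $G$,
\[
|f-\bar f(n)|\le(\omega/p_0)^{1/2}+\sum_{|k-n|\le C_E}|\bar f(k+1)-\bar f(k)| .
\]
Now use (a) and Lemma \ref{stat}(c), and replace $\de$ by $\de/6$. \qed

\subsection{Convergence of the Dirichlet Forms}

Let $\gamma$ be the standard Gaussian measure. For a continuous $F\in L^2(\gamma)$ we write $f_N\to F$ if
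\[
\lim_{B\to\infty}\limsup_{N\to\infty}\E\big(f_N-F(\xi)1_{|\xi|\le B}\big)^2=0 .
\]
This convergence is linear and preserves scalar products.

\begin{prop}\label{gamma}
{\rm(a)} If $\E f_N^2=1$ and $v\ecal(f_N)$ is bounded, then a subsequence of $f_N$ converges to some $F\in H^1(\gamma)$.

{\rm(b)} Along such a subsequence, $\liminf v\ecal(f_N)\ge\sigma\int F'^2d\gamma$.

{\rm(c)} If $F\in C_c^\infty$, then $f_N=P_{L/2}[F(\xi)]\to F$ and $\limsup v\ecal(f_N)\le\sigma_L\int F'^2d\gamma$.

{\rm(d)} $\sigma>0$.
\end{prop}

{\it Proof.} By density we may assume that $f_N$ is smooth.

(a) Let $F_N$ be the piecewise linear function with $F_N((k-\E n)/\sqrt v)=\bar f_N(k)$. By (\ref{l2}), Lemma \ref{two}(a) with
$A=1$, and Lemma \ref{stat}(b), the $F_N$ are bounded in $H^1_{\rm loc}$. Pass to a subsequence converging locally uniformly
and weakly in $H^1_{\rm loc}$. Its limit $F$ lies in $L^2(\gamma)$, and
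\begin{equation}\label{coer}
\int F'^2d\gamma\le C_1\liminf v\ecal(f_N).
\end{equation}

To control the tails, let $f^*(k)$ be $\bar f_N(k)$ multiplied by $1-\zeta((k-\E n)/B\sqrt v)$. By Lemma \ref{stat}(c), for $k>\E n$,
\[
\sqrt{q_k}\,|f^*(k)|\lesssim\sum_{\E n<j<k}e^{-B(k-j)/(8\sqrt v)}\sqrt{q_j}\,|f^*(j+1)-f^*(j)|,
\]
and similarly for $k<\E n$. Young's convolution inequality, Lemma \ref{two}(a) and (\ref{l2}) give
\[
\E\big[\bar f_N(n)^2;\ n\in\kcal_A,\ |\xi|>2B\big]\le C_A/B^2 .
\]
Let $G$ be the event of Lemma \ref{two}(b). The $L^2$ norm of $f_N-F(\xi)1_{|\xi|\le B}$ on $G$ thus tends to zero as
$N\to\infty$ and then $B\to\infty$. Its norm on $G^c$ is small for small $\de$, uniformly in $B$, because
$\E[1+f_N^2;G^c]\le\de$ and $F\in L^2(\gamma)$. Hence $f_N\to F$.

(b) Let $\Delta$ denote the increment over $[0,L]$ along the stationary process. Fix $H\in C_c^\infty(\R)$ and $B\ge1$, and put
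\[
U=H(\xi(0))\,\Delta n\,1_{|\Delta n|\le B\sqrt L},\qquad Z=\sqrt v\,\Delta\bar f_N(n)\,1_{U\ne0}.
\]
Let $G_2$ be the event that both $X(0)$ and $X(L)$ lie in $G$. Then
\[
2L\,v\ecal(f_N)\ge v\,\E(\Delta f_N)^2\ge2\,\E[\sqrt v\,\Delta f_N\,U;G_2]-\E U^2 .
\]
By Lemma \ref{two}(b), replacing $\sqrt v\Delta f_N$ by $Z$ costs $O(C_\de B\sqrt L)$. Next,
\begin{equation}\label{Z}
Z^2\le B\sqrt L\sum_{|k-n(0)|\le B\sqrt L}v\big(\bar f_N(k+1)-\bar f_N(k)\big)^2\,1_{\xi(0)\in\operatorname{supp}H}.
\end{equation}
By Lemma \ref{two}(a) and Lemma \ref{stat}(b), the right side has mean $O(B^2L)$, with a constant independent of $\de$. So removing
the restriction to $G_2$ costs $O(B^2L\sqrt\de)$.

Both $Z$ and $U$ are functions of $(n(0),\Delta n)$. By (\ref{indep}), (\ref{Z}) and the Cauchy--Schwarz inequality, we may compute
$\E ZU$ and $\E U^2$ under the product law, with error $o(1)$. Since $F_N'\to F'$ weakly, we obtain
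\[
\liminf v\ecal(f_N)\ge\frac{\E[J_L^2;|J_L|\le B\sqrt L]}{2L}\int(2F'H-H^2)\,d\gamma-CB^2\sqrt\de-\frac{C_\de B}{\sqrt L}.
\]
By (\ref{four}), the first factor is $\sigma_L+O(B^{-2})$. Let $L\to\infty$, then $\de\to0$, then $B\to\infty$, and finally $H\to F'$.

(c) Let $f=F(\xi)$. By (\ref{indep}) and (\ref{four}), $v\,\E(\Delta f)^2\to2L\sigma_L\int F'^2d\gamma$. Since
$\la e^{-\la L}\le(1-e^{-\la L})/L$, the spectral theorem gives $\ecal(P_{L/2}f)\le\E(\Delta f)^2/2L$. It also gives
$\E(P_{L/2}f-f)^2\le\E(\Delta f)^2\to0$.

(d) Apply (\ref{coer}) to the sequence in (c), normalized. It shows that $\sigma_L\ge1/C_1$ for every $L$. \qed

\subsection{The Relaxation Rates}

Let $H_j$ be the orthonormal Hermite polynomials in $L^2(\gamma)$. We can now state the main result.

\begin{theo}\label{th2}
Assume (\ref{hyp}) and (\ref{ds}). Then (\ref{sigma}) holds, and (\ref{main}) holds for every fixed $j$. For large $N$ the
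eigenvalue $\La_j$ is simple, and its eigenfunction is invariant under unitary conjugation. After normalization and a choice of
sign, this eigenfunction converges to $H_j$ in the sense of Section 6.2. Under the stationary dynamics (\ref{lang}), the
finite-dimensional distributions of
\[
t\longmapsto\xi\Big(M\Big(\frac{N^{1/3}\log N}{6\pi^2\alpha^{2/3}\sigma(s)}\,t\Big)\Big)
\]
converge to those of the centered Gaussian process with covariance $e^{-|t-t'|}$.
\end{theo}

{\it Proof.} We have already proved (\ref{sigma}). Let $\ep_j$ be the eigenvalues of the form $v\ecal$, and $f_j$ its orthonormal
eigenfunctions. The form $\sigma\int F'^2d\gamma$ has eigenvalues $j\sigma$ and eigenfunctions $H_j$.

Apply Proposition \ref{gamma}(c) to the span of $C_c^\infty$ approximations of $H_0,\dots,H_j$, and let $L\to\infty$. The min-max
principle gives $\limsup\ep_j\le j\sigma$. By (a), the $f_j$ then converge along subsequences to orthonormal functions $F_j$, and by (b),
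\[
\sigma\int F_j'^2d\gamma\le\liminf\ep_j\le j\sigma .
\]
Since $\sigma>0$, induction on $j$ gives $F_j=\pm H_j$ and $\ep_j\to j\sigma$. On invariant functions $-\lcal$ has the eigenvalues
$\ep_j/(\tau v)$. By Lemma \ref{stat}(a), they satisfy (\ref{main}).

We must exclude non-invariant eigenfunctions. Let $f$ have norm one and mean zero on every conjugation orbit, and let $g(X)$ be its
$L^2$ norm on the orbit. The map from $SU(N)$ to the orbit is $(\la_N-\la_1)$-Lipschitz, and the Laplacian of $SU(N)$ has spectral gap
$\gtrsim N$. Hence
\[
\E[f(-\lcal f)]\ge\tau^{-1}\ecal(g)+C^{-1}\E\big[g^2(\la_N-\la_1)^{-2}\big].
\]
Suppose that the left side is $O(1/\tau v)$ along a subsequence. By Proposition \ref{gamma}(a), $g^2$ is uniformly integrable. By
(\ref{mom}), $\la_N-\la_1=O(N^{1/6})$ in probability. So the last term is $\gtrsim N^{-1/3}\gg1/\tau v$, a contradiction.

Finally, let $f_N\to F$. The coefficients of $f_N$ in the basis $f_j$ converge to the Hermite coefficients of $F$, and the norms
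converge as well. Therefore, for $t>0$, $P_{tv/\sigma}f_N$ converges to the Ornstein--Uhlenbeck semigroup at time $t$ applied to $F$.
Multiplication by a bounded continuous function of $\xi$ also preserves convergence. The Markov property now gives the convergence
of finite-dimensional distributions. \qed

\section{Conclusion}

For the unitary ensemble with a critical polynomial of type (\ref{hyp}), in the window (\ref{ds}), we have established the following.
\begin{itemize}
\item On the time scale $N^{1/3}$, the stationary motion of the eigenvalues near the critical point has a universal limit. It extends
the Painlev\'e II point process in time.
\item The current through the critical point in this limit is diffusive, with a positive universal conductance $\sigma(s)$.
\item On the time scale $N^{1/3}\log N$, the stationary matrix dynamics reduces to an Ornstein--Uhlenbeck process for the filling
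number. Its relaxation rates are given exactly, to leading order, by (\ref{main}).
\end{itemize}
We do not have a closed formula for $\sigma(s)$, only the representation and the bound (\ref{sigma}). We have not treated the zeros of
higher order which correspond to the hierarchy of \cite{BE}, nor ensembles with $\beta\ne2$.

\section{Appendix. A Weighted $L^1$ Inequality}

Let $(X_i)$ and $(Y_i)$ be strictly ordered solutions of (\ref{sde}), with the same finite set of labels and the same Brownian
motions, and with additional adapted drifts $b_i$ and $b_i'$. Let $\kappa(u)$ be the number of labels $i$ for which $u$ lies
between $X_i$ and $Y_i$. Put $\nu=(X+Y)/2$, and let $\Xi_\nu$ be as in (\ref{Xi}).

\begin{prop}\label{kato}
For smooth $\psi\ge0$, the process $\mathsf d=\int\psi\kappa$ is an It\^o process whose drift is at most
\[
-\int\kappa\,(\Xi_\nu\psi)'\,du+\sum_i\operatorname{sgn}(X_i-Y_i)\big(\psi(X_i)b_i-\psi(Y_i)b_i'\big).
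\]
\end{prop}

{\it Proof.} Let $\phi'=\psi$, so that $\mathsf d=\sum|X_i-Y_i|\,\phi[X_i,Y_i]$. The differences $X_i-Y_i$ are absolutely continuous
in time. So no local time appears, and
\[
d\mathsf d=\sum_i\operatorname{sgn}(X_i-Y_i)\,d\big(\phi(X_i)-\phi(Y_i)\big).
\]
This accounts for the terms with $b$ and $b'$.

The configurations $Z_i^+=\max(X_i,Y_i)$ and $Z_i^-=\min(X_i,Y_i)$ are strictly ordered. The function $y\mapsto1/(x-y)$ increases on
each side of $x$. So if $X_i>Y_i$, then for $j\ne i$,
\[
\frac1{X_i-X_j}\le\frac1{Z_i^+-Z_j^+},\qquad\frac1{Y_i-Y_j}\ge\frac1{Z_i^--Z_j^-},
\]
and symmetrically if $X_i<Y_i$. If $X_i=Y_i$, then $(Z_i^+-Z_j^+)^{-1}\ge(Z_i^--Z_j^-)^{-1}$. Hence the remaining drift is at most
$\mathcal A(Z^+)-\mathcal A(Z^-)$, where
\[
\mathcal A(Z)=\iint\psi[u,y]\,dZ(u)\,dZ(y)-\int W'\psi\,dZ
\]
is the generator of (\ref{sde}) applied to $\sum\phi(Z_i)$. As measures, $Z^++Z^-=2\nu$. Therefore
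\[
\mathcal A(Z^+)-\mathcal A(Z^-)=-\int\Xi_\nu\psi\;d(Z^+-Z^-)=-\int\kappa\,(\Xi_\nu\psi)'\,du .\qquad\square
\]

\end{document}
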